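# Conditioning of Additive Schwarz Preconditioners for Gaussian Processes on Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling a Gaussian process (GP) posterior with inducing points on a sparse grid requires solving an ill-conditioned linear system. Chen and Tuo (2024) precondition it by an additive Schwarz method over the component grids, and leave the resulting condition number undetermined. In this paper, we determine how this number depends on where the data are observed. We consider product Matérn kernels of smoothness $\nu$, a sparse grid of level $\eta$ in dimension $d$, and $n$ observations with noise variance $\sigma^2$. The condition number is always at least of order $\eta^{d-1}$, and sufficiently large random designs attain this order. Its worst case is $1+n\sigma^{-2}2^{-2\nu\eta/d}$ up to logarithmic factors, so the curse of dimensionality returns in the preconditioner. A coarse sparse grid of level $\eta_c$ replaces $\eta/d$ by $\max\{\eta/d,\eta_c\}$. For half-integer $\nu$ and fixed noise, all quasi-uniform designs attain the best order if and only if $d\le 2\nu+1$.

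## 1 Introduction

*Gaussian processes* (GPs) are standard models for unknown functions, and posterior sample paths are needed in Bayesian optimization and uncertainty quantification (Wilson et al., 2020). Direct sampling has cubic cost. Inducing points reduce this cost (Quiñonero-Candela and Rasmussen, 2005), and placing them on a *sparse grid* gives an approximation rate that depends on the dimension only through logarithms.

This article concerns the linear system that remains after this approximation. Chen and Tuo (2024) solve it by preconditioned conjugate gradients (PCG). Their *two-level additive Schwarz* preconditioner takes the full grids that make up the sparse grid as subdomains, and a sparse grid of half the level as coarse space. They observe fast convergence, but note that this choice has no guarantee. The bound they quote applies to a different, spectral coarse space (Al Daas et al., 2023).

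Related work falls into two groups. In the first, the inner product does not involve scattered data. Griebel and Oswald (1994) and Griebel et al. (2015) analyzed Schwarz methods and their scaling for elliptic equations on sparse grids. Plumlee (2014) and Griebel et al. (2025) used the exactness of the combination formula for kernel interpolation, and Harbrecht and Rosi (2026) preconditioned its one-dimensional factors optimally. The second group treats regression. Hegland et al. (2007) related the accuracy of the combination technique to angles between the component spaces, and Garcke and Hegland (2009) attributed its instability to irregular data. For additive GPs, Zou and Ding (2024) proved that back-fitting can be slow and accelerated it with a coarse correction. To our knowledge, the dependence of the Schwarz condition number on the observation sites has not been determined.

We therefore ask: *for which designs does this preconditioner work, and how badly can it fail while the sparse grid approximation remains accurate?* Our contributions are the following.

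- We find the worst case over all designs, up to logarithmic factors, for every $\nu>0$, with or without the coarse grid. The result also covers the higher eigenvalues, so it limits what any small additive coarse space can achieve.
- For half-integer $\nu$, we show that changing one weight makes the one-level preconditioner minimax optimal among all weightings, up to a constant.
- We show that random designs attain the best possible order, whereas quasi-uniform designs have a dimension threshold at $d=2\nu+1$.
- We transfer these results to a block Gibbs sampler that uses the same local solves.

Section 2 gives the background, Section 3 presents the results, Section 4 applies them to sampling, and Section 5 concludes. Formal statements and proofs are in Appendix A.

## 2 Background

### 2.1 Assumptions

Let $d\ge2$, $\nu>0$, $\theta>0$ and $r=\nu+\frac12$. The prior is a centered GP on $[0,1]^d$ with the product Matérn kernel

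$$K(\mathbf x,\mathbf x')=\prod_{j=1}^d k(x_j-x_j'),\qquad k(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\theta|x|)^\nu K_\nu(\theta|x|).$$

The reproducing kernel Hilbert space $H_1$ of $k$ on $[0,1]$ is the Sobolev space $H^r(0,1)$, with an equivalent norm (Wendland, 2005, Chapter 10). The space of $K$ is $H=H_1^{\otimes d}$.

We observe $\mathbf y$ on a *design* $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$, with independent $\mathcal N(0,\sigma^2)$ errors, and set

$$\rho=n/\sigma^2.$$

Sites may be repeated. The eigenvalues studied below are continuous in $\mathbf X$, so requiring distinct sites would not change any supremum over designs.

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are Lebesgue norms. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d,\nu,\theta$.

### 2.2 Sparse grids

Let $U_0=\varnothing$ and $U_s=\{i2^{-s}:1\le i<2^s\}$. Multi-indices have positive entries, are compared entrywise, and have size $|\mathbf t|=\sum_jt_j$. The *component grids* and the sparse grid of level $\eta$ are

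$$\mathcal U_{\mathbf t}=U_{t_1}\times\dots\times U_{t_d},\qquad \mathcal U=\mathcal U(\eta,d)=\bigcup_{|\mathbf t|=\eta}\mathcal U_{\mathbf t}.$$

We assume $\eta>d$. The numbers of component grids and of points are

$$J=\binom{\eta-1}{d-1}\asymp\eta^{d-1},\qquad n_{sg}=\sum_{|\mathbf l|\le\eta}2^{|\mathbf l|-d}\asymp 2^\eta J.$$

From now on, $\mathbf t$ ranges over $|\mathbf t|=\eta$ and, unless indicated otherwise, $\mathbf l$ ranges over $|\mathbf l|\le\eta$. We fix a nearly isotropic index $\mathbf t^*$ with $t^*_j\ge\lfloor\eta/d\rfloor$ for all $j$.

### 2.3 Inducing points approximation

In the subset of regressors approximation, a posterior path is $f=\sum_{\mathbf u\in\mathcal U}c_{\mathbf u}K(\cdot,\mathbf u)$, where

$$\mathbf c\mid\mathbf y\sim\mathcal N(\sigma^{-2}\boldsymbol\Sigma^{-1}\mathbf K_{\mathcal U,\mathbf X}\mathbf y,\ \boldsymbol\Sigma^{-1}),\qquad \boldsymbol\Sigma=\mathbf K_{\mathcal U,\mathcal U}+\sigma^{-2}\mathbf K_{\mathcal U,\mathbf X}\mathbf K_{\mathbf X,\mathcal U}.\tag{1}$$

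Let $V$ be the span of these kernel translates. Then $\boldsymbol\Sigma$ is their Gram matrix in the inner product

$$a(f,g)=\langle f,g\rangle_H+\sigma^{-2}\sum_{i=1}^nf(\mathbf x_i)g(\mathbf x_i),$$

whose norm we denote by $\|\cdot\|_a$.

A standard measure of the approximation error is the trace of the discarded covariance relative to the noise (Titsias, 2009). Summing estimate (10) of the appendix over $|\mathbf l|>\eta$ gives, for every design,

$$\sigma^{-2}\operatorname{tr}\big(\mathbf K_{\mathbf X,\mathbf X}-\mathbf K_{\mathbf X,\mathcal U}\mathbf K_{\mathcal U,\mathcal U}^{-1}\mathbf K_{\mathcal U,\mathbf X}\big)\lesssim\rho J2^{-2\nu\eta}.\tag{2}$$

### 2.4 Additive Schwarz preconditioners

Let $V_{\mathbf t}$ be spanned by the kernel translates on $\mathcal U_{\mathbf t}$, and $V_c$ by those on the coarse grid $\mathcal U(\eta_c,d)$, where $d\le\eta_c<\eta$. Chen and Tuo (2024) take $\eta_c=\max\{\lceil\eta/2\rceil,d\}$. We write $\eta_c=0$ when there is no coarse grid.

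Let $\alpha$ index the subspaces in use, and let $\mathbf S_\alpha$ select the corresponding coefficients. The matrix $\mathbf S_\alpha^\top(\mathbf S_\alpha\boldsymbol\Sigma\mathbf S_\alpha^\top)^{-1}\mathbf S_\alpha\boldsymbol\Sigma$ represents the $a$-orthogonal projection $P_\alpha$ onto $V_\alpha$. The one-level and two-level preconditioned matrices therefore represent

$$T_{\rm AS}=\sum_{\mathbf t}P_{\mathbf t},\qquad T_{\rm TAS}=T_{\rm AS}+P_c.$$

More generally, a *weighted operator* is $T=\sum_\alpha w_\alpha P_\alpha$ with $w_\alpha>0$. We denote its eigenvalues by $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ and put

$$\kappa_M=\lambda_{\max}/\lambda_M,\qquad\kappa=\kappa_1.$$

By interlacing, adding any further coarse space of dimension less than $M$ leaves a condition number of at least $\kappa_M$.

## 3 Conditioning with sparse grids

### 3.1 Prior

Without data the projections commute, as is well known, and the spectrum is found by counting. The eigenvalues of $T_{\rm AS}$ are the integers $\binom{\eta-s+d-1}{d-1}$ for $d\le s\le\eta$. Theorem A.2 records this and shows that no design does better:

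$$\kappa(T_{\rm AS})\ge J,\qquad\kappa(T_{\rm TAS})\ge J+1.\tag{3}$$

### 3.2 Posterior

**Random designs.** Suppose the sites are independent, with a common density bounded above and away from zero. Theorem A.8 shows that each eigenvalue is within a constant factor of its value without data, with high probability, once

$$n\ge C\,n_{\rm eff}\log n_{sg},\qquad n_{\rm eff}=1+\min\big\{n_{sg},\ \rho^{1/(2\nu+1)}\log^{d-1}(2+\rho)\big\}.\tag{4}$$

Thus $\kappa\asymp\eta^{d-1}$ with or without the coarse grid, and the constants do not depend on the noise.

**Star designs.** The *star* with center $\mathbf z$ consists of the $2dm$ points

$$\mathbf z+ih\mathbf e_j,\qquad 0<|i|\le m,\quad 1\le j\le d.\tag{5}$$

The center itself is not observed. We take

$$m=\begin{cases}\nu+\frac12&\text{if this is an integer},\\ \lceil C_0(\eta+\log(1+\rho))\rceil&\text{otherwise},\end{cases}$$

where $C_0$ is a sufficiently large constant.

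Every component grid has a direction of level at most $\eta/d$. Its functions are smooth along that arm of a small star, so the observations on the arm control their value at the center. No local solve can change this value cheaply. The sparse grid, however, is fine along all $d$ axes. Its space contains a function that vanishes on the whole star but not at the center, and this function produces a small eigenvalue.

**Worst case.** Stars turn out to be extremal. Define

$$B=\max\{2^{\eta/d},\,2^{\eta_c},\,M\},\qquad\Gamma_M=\frac{\rho}{M\,B^{2\nu}}.\tag{6}$$

If $mB\le2^{\eta-d-5}$ and $n\ge2dmM$, then Theorems A.2, A.5 and A.7 give, for both $T_{\rm AS}$ and $T_{\rm TAS}$,

$$\boxed{\,J+m^{-2\nu-3}\,\Gamma_M\ \lesssim\ \sup_{\mathbf X}\kappa_M\ \lesssim\ J+J^{2\nu+2}\,\Gamma_M.\,}\tag{7}$$

The factors $J$ and $m$ are at most polylogarithmic in $n_{sg}$ and $\rho$. The approximation error (2) is governed by $2^{-2\nu\eta}$, while the one-level preconditioner is governed by $2^{-2\nu\eta/d}$, the rate of an isotropic full grid.

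**Preconditioner choice.** The lower bound holds for all weights, even weights chosen after seeing the design. It is matched by giving extra weight to the nearly isotropic grid:

$$T_*=T_{\rm AS}+JP_{\mathbf t^*}.$$

For half-integer $\nu$, $n\ge d(2\nu+1)$ and $\eta\ge C$, the same three theorems give

$$\sup_{\mathbf X}\kappa(T_*)\ \asymp\ \sup_{\mathbf X}\inf_{w}\kappa\Big(\sum_{\mathbf t}w_{\mathbf t}P_{\mathbf t}\Big)\ \asymp\ \eta^{d-1}+\frac n{\sigma^2}\,2^{-2\nu\eta/d}.$$

**Quasi-uniform designs.** Call a design *$\gamma$-quasi-uniform* if its sites are at least $\gamma^{-1}n^{-1/d}$ apart and every point of the cube is within $\gamma n^{-1/d}$ of a site. For such designs, Theorem A.9 gives

$$\kappa\lesssim J\big(1+\sigma^{-2}n^{1-(2\nu+1)/d}\big).\tag{8}$$

For half-integer $\nu$, a lattice of stars attains (8) up to the factor $J$ (Theorem A.7). Fix such a $\nu$ and the noise, and use either no coarse grid or that of Chen and Tuo. Then $\kappa=\mathcal O(J)$ for all quasi-uniform designs if and only if $d\le2\nu+1$. For the Matérn 3/2 kernel, space-filling designs can be polynomially worse than random ones from dimension five onward.

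**Complexity.** Fix $\sigma$, take $n=\lfloor2^{2\nu\eta}\eta^{-d}\rfloor$, and let $\eta\to\infty$. The error (2) then tends to zero for every design, and the condition numbers behave as follows.

| Preconditioner | Random design | Worst design |
|---|---|---|
| One-level | $\asymp(\log n)^{d-1}$ | $n^{1-1/d+o(1)}$ |
| Two-level, $\eta_c=\lceil\eta/2\rceil$ | $\asymp(\log n)^{d-1}$ | $n^{1/2+o(1)}$ |

The coarse grid thus improves the worst-case exponent exactly when $d\ge3$. By (7), a data-dependent coarse space added to $T_{\rm AS}$ needs dimension at least $n^{\min\{1/(2\nu+1),\,1-1/d\}-o(1)}$ in the worst case to make $\kappa$ polylogarithmic. For random designs, the standard PCG bound gives $\mathcal O(J^{1/2}\log(1/\varepsilon))$ iterations for relative error $\varepsilon$, or $\mathcal O(J^{3/2}\log(1/\varepsilon))$ local solves.

## 4 Application

**Gibbs sampling.** The local solves also define a sampler for (1) that needs no prior draw. At each step, choose $\mathbf t$ uniformly and redraw the coefficients on $\mathcal U_{\mathbf t}$ from their conditional distribution.

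Theorem A.10 shows that the Wasserstein distance to the target decays on a time scale of $\kappa(T_{\rm AS})$ steps. Under (4), $\mathcal O(J\log(1/\varepsilon))$ local updates therefore reduce this distance by a factor $\varepsilon$. The expected number of updates per component grid is bounded independently of the level, the sample size and the noise. On the star designs behind the first row of the table, polynomially many updates are needed from some initial laws, in whatever order the grids are visited.

## 5 Conclusion

We have determined how the design affects the sparse grid Schwarz preconditioner. Random designs give the best possible order, $\eta^{d-1}$. Stars give the worst case, which can be polynomial even when the inducing points approximation is accurate.

Some limitations remain. Bound (7) leaves a logarithmic gap, and the sharpness of (8) is proved only for half-integer $\nu$. Our lower bounds concern eigenvalues and Gibbs sampling. They do not by themselves bound PCG iteration counts from below, since PCG can exploit clustered eigenvalues.

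## A Theorems

### A.1 Subspace splittings

**Lemma A.1** (standard; see Griebel and Oswald, 1995). *For every weighted operator $T$ and every $f\in V$,*

$$a(T^{-1}f,f)=\min\Big\{\sum_\alpha w_\alpha^{-1}\|f_\alpha\|_a^2:\ f=\sum_\alpha f_\alpha,\ f_\alpha\in V_\alpha\Big\}.$$

*Proof.* The subspaces span $V$, so $T$ is positive definite. Put $g=T^{-1}f$. For any splitting,

$$a(g,f)=\sum_\alpha a(P_\alpha g,f_\alpha)\le a(g,f)^{1/2}\Big(\sum_\alpha w_\alpha^{-1}\|f_\alpha\|_a^2\Big)^{1/2}.$$

Equality holds for $f_\alpha=w_\alpha P_\alpha g$. ∎

By the Courant–Fischer theorem, $1/\lambda_M$ is at most the maximum of $a(T^{-1}f,f)/\|f\|_a^2$ on any subspace of codimension $M-1$. It is at least the minimum of this quotient on any subspace of dimension $M$.

Let $Y_s=\operatorname{span}\{k(\cdot-u):u\in U_s\}$. Let $I_s$ be the $H_1$-orthogonal projection onto $Y_s$, which is interpolation on $U_s$. Set $\Delta_s=I_s-I_{s-1}$ and $\Delta_{\mathbf l}=\bigotimes_j\Delta_{l_j}$. The $\Delta_{\mathbf l}$ are mutually orthogonal projections in $H$, of rank $2^{|\mathbf l|-d}$. The space $V_{\mathbf t}$ is the sum of their ranges over $\mathbf l\le\mathbf t$, and $V_c$ is the sum over $|\mathbf l|\le\eta_c$. Write

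$$N(\mathbf l)=\#\{\mathbf t:\mathbf t\ge\mathbf l\}=\binom{\eta-|\mathbf l|+d-1}{d-1}.$$

**Theorem A.2.** *For every design and every weighted operator,*

$$\lambda_{\max}=\sum_\alpha w_\alpha,\qquad \lambda_M\le\min_{\mathbf t}w_{\mathbf t}\quad\text{for }M\le2^{\eta-d}.$$

*In particular, $\kappa_M\ge J$ for these $M$, and (3) holds. Without data, $T_{\rm AS}$ and $T_{\rm TAS}$ act on the range of $\Delta_{\mathbf l}$ as multiplication by $N(\mathbf l)+\mathbf 1\{|\mathbf l|\le\eta_c\}$, and (3) holds with equality.*

*Proof.* The center of the cube belongs to every grid, so its kernel translate is fixed by every $P_\alpha$. This gives $\lambda_{\max}$.

Fix $\mathbf t$. The $2^{\eta-d}$ points of $\prod_j(U_{t_j}\setminus U_{t_j-1})$ lie in no other component grid and not in the coarse grid. The $a$-orthogonal complement of all the other subspaces therefore has dimension at least $2^{\eta-d}$. On this complement, $a(Tf,f)\le w_{\mathbf t}\|f\|_a^2$.

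Without data, $P_{\mathbf t}=\sum_{\mathbf l\le\mathbf t}\Delta_{\mathbf l}$ and $P_c=\sum_{|\mathbf l|\le\eta_c}\Delta_{\mathbf l}$, which gives the last claim. ∎

### A.2 Estimates for Matérn spaces

Let $|\cdot|_{r,I}$ be the Sobolev–Slobodeckij seminorm on an interval $I$ of length $h$. Let $\Pi_I$ be the $L_2(I)$ projection onto polynomials of degree less than $r$. For every $\delta>0$,

$$\begin{aligned}h\sup_Ig^2&\le C_\delta\|g\|_{L_2(I)}^2+\delta h^{2r}|g|_{r,I}^2,\\ \|g-\Pi_Ig\|_{L_2(I)}&\lesssim h^r|g|_{r,I}.\end{aligned}\tag{9}$$

Both follow by scaling from the unit interval. There, the first follows from the compactness of $H^r\subset C[0,1]$, and the second is the Bramble–Hilbert lemma (Dupont and Scott, 1980). The seminorm vanishes on the range of $\Pi_I$. Over any partition of $[0,1]$ we have $\sum_I|g|_{r,I}^2\lesssim\|g\|_{H_1}^2$.

The next estimates are of known type; see Wendland (2005) and, for inverse inequalities on bounded domains, Sun and Ling (2025).

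**Lemma A.3.** *Let $s\ge1$ and $v\in Y_s$.*

*(a) The kernel matrix on $U_s$ has smallest eigenvalue $\gtrsim2^{-2\nu s}$. Hence $\|v\|_{H_1}^2\lesssim2^{2\nu s}\sum_{u\in U_s}v(u)^2$.*

*(b) If $v=\Delta_sv$, then $\|v\|_\infty\lesssim2^{-\nu s}\|v\|_{H_1}$ and $\|v\|_2\lesssim2^{-rs}\|v\|_{H_1}$.*

*(c) $\|v\|_\infty^2+\sum_{u\in U_s}v(u)^2\lesssim2^s\|v\|_2^2$.*

*Proof.* (a) Put $h=2^{-s}$. The Fourier transform $\hat k(\omega)\propto(\theta^2+\omega^2)^{-r}$ is $\gtrsim h^{2r}$ for $|\omega|\le\pi/h$. Therefore

$$\sum_{u,u'}c_uc_{u'}k(u-u')\gtrsim h^{2r}\int_{-\pi/h}^{\pi/h}\Big|\sum_uc_ue^{\mathrm iu\omega}\Big|^2d\omega=2\pi h^{2\nu}\sum_uc_u^2.$$

(b) The function $v$ vanishes on $U_{s-1}$. For bounded $s$ the claim follows from $\|v\|_\infty\le\|v\|_{H_1}$. Otherwise, partition $[0,1]$ into dyadic intervals of length $h\asymp2^{-s}$, each containing at least $\lceil r\rceil$ points of $U_{s-1}$ in its interior. The values of $\Pi_Iv$ at these equispaced points control its supremum, so $\sup_I|\Pi_Iv|\lesssim\sup_I|v-\Pi_Iv|$. By (9), $h\sup_Iv^2\lesssim h^{2r}|v|_{r,I}^2$. Taking the maximum and the sum over $I$ gives the two bounds.

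(c) Let $S=\sum_I\sup_Iv^2$, summed over the cells of length $h=2^{-s}$. By (9) and (a),

$$hS\le C_\delta\|v\|_2^2+C\delta h^{2r-2\nu}S=C_\delta\|v\|_2^2+C\delta hS.$$

Choose $\delta$ so that $C\delta\le\frac12$. ∎

Let $K_{\mathbf l}$ be the reproducing kernel of the range of $\Delta_{\mathbf l}$. It is a product of one-dimensional kernels, so part (b) gives

$$K_{\mathbf l}(\mathbf x,\mathbf x)\lesssim2^{-2\nu|\mathbf l|}\qquad\text{for all }\mathbf l\in\mathbb N^d.\tag{10}$$

As in multilevel finite element theory, we also use an $L_2$-orthogonal decomposition. Let $D_s$ be the difference of the $L_2(0,1)$ projections onto $Y_s$ and $Y_{s-1}$, and let $D_{\mathbf l}=\bigotimes_jD_{l_j}$. These projections have the same ranks as the $\Delta_{\mathbf l}$, and they decompose $V_{\mathbf t}$ and $V_c$ over the same index sets.

**Lemma A.4.** *For $f\in V$,*

$$\|f\|_H^2\asymp\sum_{\mathbf l}4^{r|\mathbf l|}\|D_{\mathbf l}f\|_2^2,\qquad\|D_{\mathbf l}f\|_\infty\lesssim2^{|\mathbf l|/2}\|D_{\mathbf l}f\|_2.$$

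*Proof.* For $v\in Y_\eta$, nestedness gives $\Delta_sv=\sum_{i\ge s}\Delta_sD_iv$ and $D_sv=\sum_{i\ge s}D_s\Delta_iv$. Let $i\ge s$. Since $U_s\subset U_i$, Lemma A.3(a) and (c) give

$$\|\Delta_sD_iv\|_{H_1}\le\|I_sD_iv\|_{H_1}\lesssim2^{\nu s+i/2}\|D_iv\|_2=2^{-\nu(i-s)}\,2^{ri}\|D_iv\|_2.$$

Part (b) gives

$$2^{rs}\|D_s\Delta_iv\|_2\lesssim2^{-r(i-s)}\|\Delta_iv\|_{H_1}.$$

Young's convolution inequality now yields

$$\|v\|_{H_1}^2=\sum_s\|\Delta_sv\|_{H_1}^2\asymp\sum_s4^{rs}\|D_sv\|_2^2.$$

Inequalities between positive quadratic forms are preserved by tensor products, which proves the first claim. The second follows from Lemma A.3(c), because the norms of point evaluations multiply under tensor products. ∎

### A.3 Worst-case designs

**Theorem A.5.** *For every design and every $M\le n_{sg}$, the operators $T_{\rm AS}$ and $T_{\rm TAS}$ satisfy*

$$\kappa_M\lesssim J+\frac{J\rho}M\min\big\{2^{-2\nu\eta/d},\ J2^{-2\nu\eta_c},\ J^{2\nu+1}M^{-2\nu}\big\}.$$

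*Moreover, $\kappa_M(T_*)\lesssim J+\rho M^{-1}2^{-2\nu\eta/d}$.*

*Proof.* Let $\Lambda_0$ be either $\{\mathbf l\le\mathbf t^*\}$ or $\{|\mathbf l|\le\eta_c\}$, and let $P_0$ be $P_{\mathbf t^*}$ or $P_c$ accordingly. Consider $T=T_{\rm AS}+wP_0$ with $w\ge1$. Split $f\in V$ into

$$f_0=\sum_{\mathbf l\in\Lambda_0}\Delta_{\mathbf l}f,\qquad f_{\mathbf t}=\sum_{\mathbf l\le\mathbf t,\ \mathbf l\notin\Lambda_0}N(\mathbf l)^{-1}\Delta_{\mathbf l}f.$$

By orthogonality, $w^{-1}\|f_0\|_H^2+\sum_{\mathbf t}\|f_{\mathbf t}\|_H^2\le\|f\|_H^2$. Also $f_0^2\le2f^2+2(f-f_0)^2$ pointwise. Lemma A.1 therefore gives $a(T^{-1}f,f)\le2\|f\|_a^2+q(f)$, where

$$q(f)=\sigma^{-2}\sum_{i=1}^n\Big[\frac2w(f-f_0)(\mathbf x_i)^2+\sum_{\mathbf t}f_{\mathbf t}(\mathbf x_i)^2\Big].$$

This is a positive semidefinite quadratic form. Its trace on the range of $\Delta_{\mathbf l}$, relative to the $H$ inner product, is zero if $\mathbf l\in\Lambda_0$. Otherwise it equals

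$$\sigma^{-2}\Big(\frac2w+\frac1{N(\mathbf l)}\Big)\sum_{i=1}^nK_{\mathbf l}(\mathbf x_i,\mathbf x_i).$$

Take any integer $\eta'\ge d-1$ such that $n'=\sum_{|\mathbf l|\le\eta'}2^{|\mathbf l|-d}\le M/2$. Restrict $q$ to the levels $|\mathbf l|>\eta'$, and let $\tau$ be the trace of this restriction. After removing its top $M-n'-1$ eigenvectors, we obtain a subspace of codimension $M-1$ in $V$ on which

$$q(f)\le\frac{\tau}{M-n'}\|f\|_H^2\le\frac{2\tau}M\|f\|_a^2.$$

With (10), this shows that

$$\frac1{\lambda_M(T)}\lesssim1+\frac\rho M\sum_{\mathbf l\notin\Lambda_0,\ |\mathbf l|>\eta'}\Big(\frac1w+\frac1{N(\mathbf l)}\Big)2^{-2\nu|\mathbf l|}.\tag{11}$$

We apply (11) using the geometric sums

$$\sum_{\mathbf l\not\le\mathbf t^*}2^{-2\nu|\mathbf l|}\lesssim2^{-2\nu\eta/d},\qquad\sum_{s<|\mathbf l|\le\eta}2^{-2\nu|\mathbf l|}\lesssim J2^{-2\nu s}.$$

First let $w=1$. Note that $T_{\rm TAS}\succeq T_{\rm AS}\succeq\frac12(T_{\rm AS}+P_{\mathbf t^*})$ and $\lambda_{\max}\le J+1$. With $\eta'=d-1$, the two choices of $\Lambda_0$ give the first two terms of the minimum. When $\eta_c=0$, the second term exceeds the first and needs no proof. For the third term, take $\eta'$ as large as allowed. Then $\eta'<\eta$ and $M\lesssim J2^{\eta'}$, so $J2^{-2\nu\eta'}\lesssim J^{2\nu+1}M^{-2\nu}$.

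For $T_*$, take $w=J$, $\Lambda_0=\{\mathbf l\le\mathbf t^*\}$ and $\eta'=d-1$. If $|\mathbf l|\le3\eta/4$, then $N(\mathbf l)\gtrsim J$. The remaining indices contribute at most $2\eta^d2^{-3\nu\eta/2}\lesssim J^{-1}2^{-\nu\eta}$. Since $d\ge2$, the sum in (11) is $\lesssim J^{-1}2^{-2\nu\eta/d}$. Finally, $\lambda_{\max}(T_*)=2J$. ∎

The next lemma recovers the value at the center of a star from one arm. In the half-integer case it uses the annihilation of exponential polynomials that underlies kernel packets (Chen et al., 2022).

**Lemma A.6.** *Let $1\le s\le\eta$, let $z$ be the midpoint of a dyadic cell of length $2^{-s}$, and let $0<h\le2^{-s}/(16m)$. Then every $v\in Y_s$ satisfies*

$$|v(z)|\le\sum_{0<|i|\le m}|v(z+ih)|+\rho^{-1/2}\|v\|_{H_1}.$$

*Proof.* Write $v=\sum_{u\in U_s}c_uk(\cdot-u)$, and let $E$ denote translation by $h$. No node $u$ lies in the interior of the cell.

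Suppose first that $m=\nu+\frac12$ is an integer. Then $k(x)$ is $e^{-\theta|x|}$ times a polynomial of degree $m-1$ in $|x|$. On the cell, $v(x)=p_+(x)e^{\theta x}+p_-(x)e^{-\theta x}$ with $\deg p_\pm<m$. Such functions are annihilated by

$$(2\cosh\theta h-E-E^{-1})^m=\sum_{|i|\le m}b_iE^i.$$

The $b_i$ are the Fourier coefficients of the positive function $(2\cosh\theta h-2\cos\omega)^m$, so $|b_i|\le b_0$. This proves the claim, even without its last term.

For other $\nu$, Lemma A.3(a) gives $\sum_u|c_u|\lesssim2^{rs}\|v\|_{H_1}$. The function $(\theta\zeta)^\nu K_\nu(\theta\zeta)$ is holomorphic and bounded on $\{\operatorname{Re}\zeta>0,\ |\zeta|<2\}$. Hence $v$ extends holomorphically to the disc $|\zeta-z|<2^{-s-1}$, where it is bounded by $C2^{rs}\|v\|_{H_1}$. Cauchy's estimate with radius $2^{-s-2}$ gives

$$\begin{aligned}|(2-E-E^{-1})^mv(z)|&\le h^{2m}\max_{|x-z|\le mh}|v^{(2m)}(x)|\\&\le C(2mh2^{s+2})^{2m}\,2^{rs}\|v\|_{H_1}\le C4^{-m}2^{r\eta}\|v\|_{H_1}.\end{aligned}$$

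This is at most $\rho^{-1/2}\|v\|_{H_1}$ when $C_0$ is large. The central coefficient $\binom{2m}m\ge1$ dominates the others in absolute value, and dividing by it finishes the proof. ∎

**Theorem A.7.** *In each of the following statements, one design satisfies the bound for all weighted operators with the given $\eta_c$.*

*(a) Let $B$ and $\Gamma_M$ be as in (6). If $mB\le2^{\eta-d-5}$ and $n\ge2dmM$, there is a design of size $n$ with $\kappa_M\gtrsim m^{-2\nu-3}\Gamma_M$.*

*(b) Let $\nu+\frac12$ be an integer. There are constants $\gamma$ and $C$ such that, for every integer $s$ with $\max\{\eta/d,\eta_c\}\le s\le\eta-C$, some $\gamma$-quasi-uniform design of size $n=2dm2^{sd}$ has $\kappa\gtrsim\sigma^{-2}n^{1-(2\nu+1)/d}$.*

*Proof.* In case (a), put $s=\lceil\log_2B\rceil$. In both cases, put

$$s'=s+\lceil\log_2(16m)\rceil,\qquad h=2^{-s'},\qquad z_p=(p-\tfrac12)2^{-s}\quad(1\le p\le2^s).$$

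The hypotheses ensure $s\ge\max\{\eta/d,\eta_c\}$ and $s'+d-1\le\eta$. The points $z_p+ih$ with $|i|\le m$ are distinct elements of $U_{s'}$.

Let $Z$ be a set of centers whose coordinates are among the $z_p$. Their stars (5) are disjoint. Consider a design supported on these stars in which every star point is observed at least $R\ge1$ times.

*Step 1: the data control each subspace at the centers.* Every subspace $V_\alpha$ has a direction $j$ in which all its nodes have their coordinate in $U_s$. For a component grid this holds because $\min_jt_j\le\eta/d$, and for the coarse grid because $\eta_c\le s$.

The restriction of $g\in V_\alpha$ to a line in direction $j$ thus belongs to $Y_s$. Its $H_1$ norm is at most $\|g\|_H$, because point evaluations on $H_1$ have norm one. We apply Lemma A.6 at each center, square, and sum. Using $|Z|R\le n$, we obtain

$$\sum_{\mathbf z\in Z}g(\mathbf z)^2\le\frac{4m}R\sum_{i=1}^ng(\mathbf x_i)^2+\frac{2|Z|}\rho\|g\|_H^2\le\frac{4m\sigma^2}R\|g\|_a^2.$$

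Now let $f\in V$, and let $f=\sum_\alpha f_\alpha$ be the optimal splitting in Lemma A.1. Recall that $\lambda_{\max}=\sum_\alpha w_\alpha$. The Cauchy–Schwarz inequality and the triangle inequality in $\ell_2(Z)$ give

$$\lambda_{\max}\,a(T^{-1}f,f)\ge\Big(\sum_\alpha\|f_\alpha\|_a\Big)^2\ge\frac R{4m\sigma^2}\sum_{\mathbf z\in Z}f(\mathbf z)^2.\tag{12}$$

*Step 2: functions that vanish on the data.* Let $e=k(\cdot-\frac12)\in Y_1$. Then $\|e\|_{H_1}=1$ and $0<k(\frac12)\le e\le1$ on $[0,1]$. Given $\boldsymbol\beta\in\mathbb R^{2^s}$, define $\phi\in Y_{s'}$ by

$$\frac\phi e(z_p)=\beta_p,\qquad\frac\phi e(z_p+ih)=-(d-1)\beta_p\quad(0<|i|\le m),$$

and by $\phi=0$ at the other points of $U_{s'}$. Set

$$f_{\boldsymbol\beta}(\mathbf x)=\sum_{j=1}^d\phi(x_j)\prod_{j'\ne j}e(x_{j'})=\Big(\prod_{j=1}^de(x_j)\Big)\sum_{j=1}^d\frac\phi e(x_j).$$

Each summand has level $s'$ in one direction and level one in the others. Since $s'+d-1\le\eta$, we have $f_{\boldsymbol\beta}\in V$. Lemma A.3(a) gives

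$$\|f_{\boldsymbol\beta}\|_H^2\le d^2\|\phi\|_{H_1}^2\lesssim m^{2\nu+1}2^{2\nu s}\sum_p\beta_p^2.\tag{13}$$

Suppose a center $\mathbf z=(z_{p_1},\dots,z_{p_d})$ has $\beta_{p_1}=\dots=\beta_{p_d}=\beta$. At each point of its star, $d-1$ of the ratios $\phi/e$ equal $\beta$, and the remaining one equals $-(d-1)\beta$. Hence $f_{\boldsymbol\beta}$ vanishes on the star, while $|f_{\boldsymbol\beta}(\mathbf z)|\gtrsim|\beta|$.

*Step 3: choice of centers.* For (a), take

$$Z=\{(z_p,\dots,z_p):p\le M\},\qquad R=\Big\lfloor \frac n{2dmM}\Big\rfloor\ge \frac n{4dmM},$$

and place any remaining observations on the same stars. The functions $f_{\boldsymbol\beta}$ with $\beta_p=0$ for $p>M$ form a space of dimension $M$. They vanish on the design, so their $a$ and $H$ norms agree. By (12) and (13),

$$\kappa_M\gtrsim\frac{R}{m\sigma^2\,m^{2\nu+1}2^{2\nu s}}\gtrsim m^{-2\nu-3}\,\Gamma_M.$$

For (b), take all $2^{sd}$ centers, $R=1$ and $\boldsymbol\beta=(1,\dots,1)$. The sites are at least $h$ apart, every dyadic cube of side $2^{-s}$ contains a star, and $m$ is a constant. The design is therefore quasi-uniform. Again $f_{\boldsymbol\beta}$ vanishes on it, and (12) and (13) give

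$$\kappa\gtrsim\sigma^{-2}\,2^{sd}\,2^{-(2\nu+1)s}\asymp\sigma^{-2}n^{1-(2\nu+1)/d}.\qquad∎$$

### A.4 Random and quasi-uniform designs

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $A_i$ be independent positive semidefinite $N\times N$ matrices with $\|A_i\|\le L$ and $\sum_i\mathbb EA_i=I$. Then $\frac12I\preceq\sum_iA_i\preceq2I$, except with probability at most $2Ne^{-1/(8L)}$. Its use for least squares follows Cohen et al. (2013) and, on sparse grids, Bohn (2018).

**Theorem A.8.** *Let the sites be independent with a common density $p$, where $0<p_-\le p\le p_+<\infty$ on $[0,1]^d$. Let $n_{\rm eff}$ be as in (4). With probability at least $1-2n_{sg}\exp(-cn/n_{\rm eff})$, each eigenvalue of $T_{\rm AS}$ and $T_{\rm TAS}$ is within a constant factor of the corresponding eigenvalue without data. In particular, $\kappa\asymp J$. Here the constants may also depend on $p_\pm$.*

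*Proof.* Define $b(f)=\sum_{\mathbf l}(4^{r|\mathbf l|}+\rho)\|D_{\mathbf l}f\|_2^2$. By Lemma A.4, $\mathbb E\|f\|_a^2\asymp b(f)$ on $V$. The same lemma and Cauchy–Schwarz give, for every $\mathbf x$,

$$\sigma^{-2}f(\mathbf x)^2\lesssim\frac{b(f)}n\sum_{\mathbf l}\frac{\rho\,2^{|\mathbf l|}}{4^{r|\mathbf l|}+\rho}\lesssim\frac{n_{\rm eff}}n\,b(f).$$

For the last step, either bound each term by $2^{|\mathbf l|}$, or split the sum at $4^{r|\mathbf l|}=\rho$ and use $2r>1$.

The form $\|f\|_a^2$ is the sum of the independent forms $n^{-1}\|f\|_H^2+\sigma^{-2}f(\mathbf x_i)^2$. In a basis that is orthonormal for $\mathbb Ea$, their matrices have norm $\lesssim n_{\rm eff}/n$. Hence $\|f\|_a^2\asymp b(f)$ on $V$, with the stated probability.

In the inner product of $b$, the $D_{\mathbf l}$ are mutually orthogonal projections. The Schwarz operators formed with $b$ therefore have exactly the spectrum found without data in Theorem A.2. By Lemma A.1, the Rayleigh quotients of the inverse operators for $a$ and for $b$ agree up to constants. The Courant–Fischer theorem completes the proof. ∎

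**Theorem A.9.** *For every $\nu>0$ and every $\gamma$-quasi-uniform design, $T_{\rm AS}$ and $T_{\rm TAS}$ satisfy (8), with a constant that may also depend on $\gamma$.*

*Proof.* Write $\|f\|_{\mathbf X}^2=n^{-1}\sum_if(\mathbf x_i)^2$. We first show that, for $f\in H$,

$$\|f\|_{\mathbf X}\lesssim\|f\|_2+n^{-r/d}\|f\|_H,\qquad\|f\|_2\lesssim\|f\|_{\mathbf X}+n^{-r/d}\|f\|_H.\tag{14}$$

For bounded $n$ this follows from $\|f\|_\infty\le\|f\|_H$. Otherwise, partition $[0,1]$ into equal intervals of length $h\in[An^{-1/d},2An^{-1/d}]$, where $A$ is a large constant.

Give $\bigoplus_IH^r(I)$ the squared norm $\sum_I(\|g\|_{L_2(I)}^2+h^{2r}|g|_{r,I}^2)$. The inclusion of $H_1$ into this space and the piecewise projection $\Pi=(\Pi_I)_I$ are uniformly bounded. By (9), their difference has norm $\lesssim h^r$. By telescoping, so does the difference of their $d$-th tensor powers. Also by (9), point evaluation has norm $\lesssim h^{-d/2}$ on the summand belonging to a cube $Q$ of the product partition. For $g=\Pi^{\otimes d}f$, it follows that

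$$h^d\sum_Q\sup_Q|f-g|^2\lesssim h^{2r}\|f\|_H^2.$$

Each cube contains a bounded number of sites, so $\|f-g\|_{\mathbf X}+\|f-g\|_2\lesssim h^r\|f\|_H$.

Every point of $Q$ is within $C\gamma h/A$ of a site in $Q$. For large $A$, Markov's inequality for polynomials gives $\sup_Q|g|\le2\max_{\mathbf X\cap Q}|g|$. Since also $\sup_Qg^2\asymp h^{-d}\int_Qg^2$, we get $\|g\|_{\mathbf X}\asymp\|g\|_2$. This proves (14).

Now put $\Theta=1+\rho n^{-2r/d}$, and split $f\in V$ into $f_{\mathbf t}=\sum_{\mathbf l\le\mathbf t}N(\mathbf l)^{-1}D_{\mathbf l}f$. By (14) and Lemma A.4,

$$\sum_{\mathbf t}\|f_{\mathbf t}\|_a^2\lesssim\sum_{\mathbf t}\big(\Theta\|f_{\mathbf t}\|_H^2+\rho\|f_{\mathbf t}\|_2^2\big)\lesssim\Theta\|f\|_H^2+\rho\|f\|_2^2\lesssim\Theta\|f\|_a^2.$$

Thus $1/\lambda_1\lesssim\Theta$ by Lemma A.1, while $\lambda_{\max}\le J+1$. ∎

### A.5 Gibbs sampling

The last theorem is an instance of the known correspondence between Gaussian Gibbs samplers and subspace correction (Goodman and Sokal, 1989; Amit, 1996). Its upper bound is the randomized Schwarz estimate of Griebel and Oswald (2012).

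**Theorem A.10.** *Let $\pi$ be the law on $V$ defined by (1), and let $\pi_i$ be the law after $i$ steps of the sampler in Section 4. Let $W_2$ be the 2-Wasserstein distance for $\|\cdot\|_a$, and let $\kappa=\kappa(T_{\rm AS})$. Then*

$$W_2(\pi_i,\pi)\le(1-1/\kappa)^{i/2}\,W_2(\pi_0,\pi).$$

*There is an initial law with $W_2(\pi_0,\pi)=1$ and $W_2(\pi_i,\pi)\ge(1-1/\kappa)^i$. From this initial law, every deterministic order of updates gives $W_2(\pi_i,\pi)\ge1-\sqrt{iJ/\kappa}$.*

*Proof.* Let $\hat f$ be the mean of $\pi$. An update replaces $f$ by $f-P_{\mathbf t}(f-\hat f)+\xi$, where $\xi$ is an independent standard Gaussian vector in $(V_{\mathbf t},a)$. Couple two chains by using the same $\mathbf t$ and $\xi$. Their difference $g$ becomes $(I-P_{\mathbf t})g$, and

$$\mathbb E\|(I-P_{\mathbf t})g\|_a^2=\|g\|_a^2-J^{-1}a(T_{\rm AS}g,g)\le(1-1/\kappa)\|g\|_a^2.$$

This proves the upper bound.

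For the lower bounds, let $\pi_0$ be $\pi$ translated by a unit eigenvector $v$ for $\lambda_1=J/\kappa$. The distance $W_2$ is at least the distance between the means. Under random updates, the mean error after $i$ steps is $(1-1/\kappa)^iv$.

Under a deterministic order $\mathbf t_1,\mathbf t_2,\dots$, the mean error is $v-\sum_{j\le i}u_j$, where $u_j\in V_{\mathbf t_j}$. Each step is an orthogonal projection, so $\sum_j\|u_j\|_a^2\le1$. Since $\|P_{\mathbf t}v\|_a^2\le\lambda_1$ for every $\mathbf t$, the inner product of the mean error with $v$ is at least $1-\sqrt{i\lambda_1}$. ∎
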